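# Optimal Uniform Rates for Periodic Diffusions Sampled by an Unknown Stopping Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a uniformly elliptic diffusion in $\mathbb R^d$ with periodic coefficients of non-integer Hölder smoothness $s>\max\{2,d/2\}$, observed at $n$ stopping times. The times are recorded, but the rule that produces them is unknown and may depend on the unobserved path. The gaps are at most $\Delta$ and have conditional mean of order $\Delta$, where $\Delta$ lies between a certain negative power of $n$ and a small constant. Suppose also that the conditional law of each observation has a uniform component on a ball of radius $\sqrt\Delta$ around the previous one. We prove that the minimax rate in the uniform norm is then
$$(\log n/N)^{s/(2s+d)}+(\Delta^2\log n/N)^{s/(2s+4+d)},$$
with $N=n\Delta$ for the drift and $N=n$ for the diffusion matrix. For the drift, and for the diffusion matrix if $d\ge2$, equidistant sampling allows no better rate. Without the uniform component, the minimax risk for the drift is at least of order $(\Delta/\log n)^{s/2}$. For $d=1$ and fixed $\Delta$ this logarithmic rate is attained.

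*2020 Mathematics Subject Classification:* 60J60, 60G40, 62G05, 62M05.

*Keywords and Phrases:* Ergodic diffusions, informative sampling, stopping times, minimax rates, uniform convergence.

## 1 Introduction

Many processes are recorded only when something happens. A price is seen when somebody trades, and a patient is examined when the symptoms get worse. The observation times then depend on the path, including the part of it that is never seen. We consider a diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$
and ask how well the curves $b$ and $a=\sigma\sigma^T/2$ can be estimated from the pairs $(\tau_j,X_{\tau_j})$ when there is no model for the stopping times $\tau_j$.

Our starting point is the work of Van Zanten [20] on scalar ergodic diffusions. He proved uniform convergence of kernel estimators for the invariant density $f$ and its derivatives, and of the drift estimator of Banon [3]. He also showed that their discrete versions are uniformly consistent for equidistant observations with step $n^{-\alpha}$, $0<\alpha<1$. These estimators rely on the sample having density $f$. If a grid point is recorded only with probability $\pi(X_t)$, the sample density becomes proportional to $\pi f$, and they estimate the wrong curve.

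The nonparametric minimax theory known to us concerns times that are independent of the path. For scalar diffusions, see Hoffmann [13] for high frequency data, Gobet, Hoffmann and Reiß [11] for a fixed step, and Chorowski and Trabs [7] for independent random gaps. Chorowski [6] constructed a volatility estimator that is optimal at both high and low frequency, and raised the question of joint asymptotics in step and horizon. Multidimensional models in divergence form are treated in [14] and [17]. Random times are studied for parametric models in [1], path-dependent times for parametric models in [8] and [12], and path-dependent times for integrated volatility in [10] and [16].

We determine the minimax rates when the stopping rule is a nuisance parameter. The rule need not be Markovian, stationary or smooth, and the diffusion need not be reversible. We assume that the coefficients are periodic and sufficiently smooth, that the gaps are at most $\Delta$ with conditional mean of order $\Delta$, and that each observation has a uniform component at scale $\sqrt\Delta$. The step $\Delta$ may tend to zero or be a small constant. Under these conditions, ignorance of the rule costs nothing in rate for the drift, nor for the diffusion matrix if $d\ge2$ (theorem 3.2).

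At sufficiently high frequency the uniform component is not needed. At fixed $\Delta$, dropping it rules out every polynomial rate for the drift (theorem 3.3). For scalar diffusions, both coefficients can then still be estimated at a logarithmic rate (theorem 3.4).

Our estimator uses martingale estimating functions in the sense of Bibby and Sørensen [5]. By optional stopping, they are unbiased under every rule. The difficulty is to show that they determine the coefficients. They reveal only the integrals of an error function $F$ against the occupation measures of single steps. These measures are unknown and have width $\sqrt\Delta$, while $F$ must be resolved on a much finer scale. Lemma 4.2 shows that this unknown blurring can be undone with a loss of two derivatives, uniformly over the admissible rules.

## 2 Model assumptions

Fix $d\ge1$, a non-integer $s>\max\{2,d/2\}$ and $M\ge2$. Let $\Theta$ be the set of $\mathbb Z^d$-periodic pairs $\theta=(a,b)$, with $a$ symmetric, such that
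$$a\ge M^{-1}\mathrm{Id},\qquad \|a\|_{C^s}\le M,\qquad \|b\|_{C^s}\le M.$$
Norms of vectors and matrices of functions are maxima over the entries, and $\|\cdot\|$ is the uniform norm. The generator of (1.1) is $L=a:\nabla^2+b\cdot\nabla$. We denote its semigroup by $P_t=P^\theta_t$ and its transition density on $\mathbb R^d$ by $p_t$.

A *sampling scheme* consists of a filtration $(\mathcal F_t)$, an adapted solution $X$ of (1.1) driven by an $(\mathcal F_t)$-Brownian motion, and stopping times $0=\tau_0\le\dots\le\tau_n$. The law of $X_0$ is arbitrary. We observe $\tau_j$ and $Y_j=X_{\tau_j}$ for $j\le n$, and write $T_j=\tau_{j+1}-\tau_j$.

We use three classical facts, with constants uniform over $\Theta$. For $0<t\le1$,
$$p_t(x,y)+\sqrt t\,\big(|\nabla_xp_t(x,y)|+|\nabla_yp_t(x,y)|\big)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\tag{2.1}$$
$$\|P_tg\|_{C^r}\le C\|g\|_{C^r},\qquad r\in\{s,s+2\}.\tag{2.2}$$
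See [9] and [15, chapter IV], noting that the adjoint of $L$ has Hölder coefficients because $s>2$. Thirdly, $p_t$ has a Gaussian lower bound [2]. By Doeblin's theorem, $X$ modulo $\mathbb Z^d$ therefore has an invariant law $\mu$ whose density is bounded above and away from zero. The transition density on the torus converges to this density uniformly and exponentially fast.

## 3 Main results

Fix $\kappa>0$ and put $\varepsilon=\sqrt\Delta$. The following conditions are imposed almost surely, for all $j<n$.

$S_1$: $\quad T_j\le\Delta$ and $E(T_j\mid\mathcal F_{\tau_j})\ge\kappa\Delta$.

$S_2$: $\quad P(Y_{j+1}\in A\mid\mathcal F_{\tau_j})\ge\kappa\varepsilon^{-d}|A|$ for all Borel subsets $A$ of the ball $B(Y_j,\varepsilon)$.

For small $\kappa$, both conditions hold for equidistant sampling. They also hold if observations arrive as a Cox process with any path-dependent intensity bounded by $C/\Delta$, with an observation forced whenever the gap reaches $\Delta$. In the lower bounds we assume that $\kappa$ is below a constant depending on $d$.

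Fix $0<\alpha<\min\{1,(2s+2)/(2s+d)\}$. Except in theorem 3.4, we assume that
$$n^{-\alpha}\le\Delta\le\Delta_0.\tag{3.1}$$
The small constant $\Delta_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,s,M,\kappa,\alpha$. All statements are for $n$ large enough. We write
$$r_0(N)=\Big(\frac{\log n}{N}\Big)^{\frac s{2s+d}},\qquad r(N)=r_0(N)+\Big(\frac{\Delta^2\log n}{N}\Big)^{\frac s{2s+4+d}}.$$

The estimator has a bandwidth $h$, with $1/h\in\mathbb N$, and a frequency $\omega\in\mathbb N$. Divide the torus into cubes $I$ of side $h$, called *cells*. Let $N_I$ be the number of $j<n$ with $Y_j\in I$ modulo $\mathbb Z^d$. Let $\operatorname{av}_I$ denote the average over these $j$, taken to be zero if $N_I=0$.

Let $\xi$ range over the vectors $2\pi\omega e_k$ and $2\pi\omega(e_k+e_l)$, $k<l$, and put $g_\xi(x)=e^{i\xi\cdot x}$. Define
$$D_j^\xi(\theta)=e^{-i\xi\cdot Y_j}\Big(P^\theta_{\Delta-T_j}g_\xi(Y_{j+1})-P^\theta_\Delta g_\xi(Y_j)\Big),\qquad \mathcal C(\theta)=\max_{I,\xi}\big|\operatorname{av}_ID_j^\xi(\theta)\big|.$$
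In the uniform norm $\Theta$ is compact and $\mathcal C$ is continuous. We let $\hat\theta=(\hat a,\hat b)$ be a measurable minimizer of $\mathcal C$ over $\Theta$.

**Theorem 3.1.** *There are constants $K$ and $z_0>0$ with the following property. Suppose that (3.1) and $S_1$ hold, that $\varepsilon\omega\le z_0$ and that $h\ge r(n)^{1/s}/2$. Suppose moreover that either*

*(i) $h\ge K\varepsilon$, or*

*(ii) $h\le\varepsilon/K$ and $S_2$ holds.*

*Then for every $\theta\in\Theta$, with probability at least $1-C/n$,*
$$\omega\|\hat a-a\|+\|\hat b-b\|\lesssim\Big(1+\frac\Delta{h^2}\Big)\sqrt{\frac{\log n}{n\Delta h^d}}+\omega h^s.$$

Let $\mathcal R_b(S_1,S_2)$ be the infimum, over all estimators $\tilde b$, of $\sup E\|\tilde b-b\|$. The supremum runs over all $\theta\in\Theta$ and all schemes that satisfy $S_1$ and $S_2$. Define $\mathcal R_a(S_1,S_2)$, $\mathcal R_b(S_1)$ and $\mathcal R_a(S_1)$ in the same way. Our main result is the following.

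**Theorem 3.2.** *Under (3.1),*
$$\mathcal R_b(S_1,S_2)\asymp r(n\Delta),\qquad \mathcal R_a(S_1,S_2)\asymp r(n).$$
*The lower bound for $b$, and for $d\ge2$ also that for $a$, remain true if the supremum is restricted to the times $\tau_j=j\Delta$.*

For $d=1$ our lower bound for $a$ uses a state-dependent rule. At fixed $\Delta$ it gives the exponent $s/(2s+5)$. For equidistant data, in a reflected model with $L^2$-loss, the exponent found in [11] is $s/(2s+3)$. The estimator of [11] uses the invariant density, which our rule is designed to hide.

The next two results describe what happens without $S_2$.

**Theorem 3.3.** *Under (3.1),*
$$r_0(n\Delta)+(\Delta/\log n)^{s/2}\lesssim\mathcal R_b(S_1)\lesssim r_0(n\Delta)+\Delta^{s/2},$$
$$r_0(n)\lesssim\mathcal R_a(S_1)\lesssim r_0(n)+\Delta^{s/2}.$$

In particular, $S_1$ alone gives the rate $r_0(n\Delta)$ for the drift whenever $n\Delta^{1+s+d/2}\le\log n$.

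**Theorem 3.4.** *Let $d=1$ and fix any $\Delta>0$. Then, with constants that also depend on $\Delta$,*
$$\mathcal R_b(S_1)\asymp(\log n)^{-s/2},\qquad \mathcal R_a(S_1)\lesssim(\log n)^{-s/2}.$$

**Remark 3.5.** The estimators use the values of $s,M,\kappa$ and $\Delta$, and we make no claim about their computational cost. The bounds of theorem 3.3 do not match when $\Delta^{s/2}$ dominates. In particular, we do not prove that $S_1$ alone gives consistency at fixed $\Delta$ when $d\ge2$.

## 4 Proofs

### 4.1 Two analytic lemmas

In sections 4.1 and 4.2 all functions are periodic in $x$. Put
$$R_\gamma=(\gamma-\Delta L)^{-1}=\frac1\Delta\int_0^\infty e^{-\gamma t/\Delta}P_t\,dt,\qquad \|F\|_*=\|R_1F\|\le\|F\|.$$
For functions $\Phi$ and $c$ on $[0,\Delta]\times\mathbb R^d$, put
$$J\Phi(t,\cdot)=\int_t^\Delta P_{u-t}\Phi(u,\cdot)\,du,\qquad [c]=\|c\|+\varepsilon\|\nabla c\|+\Delta\|\nabla^2c\|+\Delta\|\partial_tc\|.$$
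The identity $u=\ell^{-2}\int_0^\infty e^{-t/\ell^2}P_t(u-\ell^2Lu)\,dt$ and (2.1) give
$$\|\nabla u\|\lesssim\ell^{-1}\|u\|+\ell\|Lu\|,\qquad 0<\ell\le1.\tag{4.1}$$

**Lemma 4.1.** *Let $F\in C^s$ and $c\in C^{1,2}$. Then:*

*(a) $\|J(cF)\|\lesssim\Delta[c]\,\|F\|_*$;*

*(b) $\|cF\|_*\lesssim[c]\,\|F\|_*$, if $c$ does not depend on $t$;*

*(c) $\|F\|\lesssim\Delta\ell^{-2}\|F\|_*+\ell^s\|F\|_{C^s}$ for $0<\ell\le\varepsilon$.*

*Proof.* Let $V=R_1F$, so that $F=V-\Delta LV$. The product rule gives
$$cF=-\Delta(\partial_t+L)(cV)+A+\varepsilon\operatorname{div}B,$$
where
$$A=V\big(c+\Delta\partial_tc+\Delta Lc-2\Delta\operatorname{div}(a\nabla c)\big),\qquad B=2\varepsilon Va\nabla c.$$
Both $\|A\|$ and $\|B\|$ are $\lesssim[c]\|V\|$. By (2.1), $\|P_t\operatorname{div}B\|\lesssim(t\wedge1)^{-1/2}\|B\|$. Now (a) follows from $\|J(\partial_t+L)u\|\le2\|u\|$, and (b) follows from $-\Delta R_1L=1-R_1$.

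For (c), convolve $F=V-\Delta LV$ with a smooth, compactly supported kernel of order $\lfloor s\rfloor$ and bandwidth $\ell$. Then move $L$ onto the kernel by partial integration. □

A *step from $x_0$* is a law of a pair $(T,X)$ with the following properties. The process $X$ is the diffusion started at $x_0$. We have $0\le T\le\Delta$ and $ET\ge\kappa\Delta$. The law of $X_T$ dominates $\kappa\varepsilon^{-d}$ times Lebesgue measure on $B(x_0,\varepsilon)$. Finally,
$$E\big(u(T,X_T)-u(0,X_0)\big)=E\int_0^T(\partial_t+L)u(t,X_t)\,dt,\qquad u\in C^{1,2}.\tag{4.2}$$

Suppose that for each cell $I$ we are given a mixture of steps from points of $I$. Let $\mathsf E_x$ be the expectation that belongs to the cell containing $x$. Define kernels on the torus by
$$Q_\lambda u(x)=\mathsf E_x\,e^{-\lambda T/\Delta}u(X_T),\qquad G_\lambda u(x)=\frac1\Delta\,\mathsf E_x\int_0^Te^{-\lambda t/\Delta}u(X_t)\,dt,$$
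and write $Q=Q_0$ and $G=G_0$.

**Lemma 4.2.** *For all $F\in C^s$, with a constant that does not depend on the mixtures,*
$$\|F\|_*\lesssim\|GF\|+\frac{h^2}\Delta\|F\|.$$

*Proof.* We may assume that $F$ is real and that $V=R_1F$ has $\|V\|=1$. Let $\iota$ be the right-hand side. We derive a contradiction if $\iota$ is below a constant. The parameters $\rho,\beta,\gamma\in(0,1/2)$ below will be chosen in this order, and $\iota$ is taken small after that.

Put $U=R_\gamma F=V+(1-\gamma)R_\gamma V$. Since $\|F\|\ge1$, we have $h\le\sqrt\iota\,\varepsilon$. The two functions $u\in\{U,\beta R_\beta U\}$ satisfy $\|u\|\le1/\gamma$ and $\Delta\|Lu\|\le2\|F\|/\gamma$. By (4.1) with $\ell=h/\sqrt\iota$, they oscillate by at most $C\sqrt\iota/\gamma$ on a cell. So for small $\iota$ we have $\|GF\|\le\gamma$, and (4.2) gives, for both functions,
$$\|(1-Q_\lambda)u-G_\lambda(\lambda-\Delta L)u\|\le\gamma,\qquad0\le\lambda\le1.\tag{4.3}$$
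For $0<\lambda\le1$ we have $Q_\lambda1\le1-\kappa\lambda/2$. Hence $(1-Q_\lambda)^{-1}$ is a positive operator of norm at most $2/(\kappa\lambda)$.

*Step 1: $U$ is bounded and almost $Q$-harmonic.* For $c(t)=e^{-\gamma t/\Delta}-1$ we have
$$cF=-\Delta(\partial_t+L)(cV)+(c+\Delta c')V.$$
So (4.2) gives $\|(G_\gamma-G)F\|\le3\gamma$. By (4.3), $\|(1-Q_\gamma)U\|\le5\gamma$. Inverting $1-Q_\gamma$, and then using (4.3) with $\lambda=0$, we get
$$\|U\|\le10/\kappa,\qquad \|(1-Q)U\|\lesssim\gamma.\tag{4.4}$$
These constants do not depend on $\gamma$.

*Step 2: $U$ is close to its average $\beta R_\beta U$.* Put $Z=U-\beta R_\beta U$. By (4.3) and (4.4),
$$(1-Q_\beta)Z(x)=\frac\beta\Delta\,\mathsf E_x\int_0^Te^{-\beta t/\Delta}\big(U(X_T)-U(X_t)\big)\,dt+O(\gamma).$$
Hence $|(1-Q_\beta)Z|\le\beta H+C\gamma$, where
$$H(x)=\int|U(y)-U(x)|\,(Q+G)(x,dy).$$

Remove from $G(x,\cdot)$ the contribution of times below $\rho\Delta$ and of positions outside $B(x,\varepsilon/\rho)$. By (2.1), the removed mass is $O(\rho)$. What remains is at most $C_\rho\varepsilon^{-d}$ times Lebesgue measure on that ball, projected to the torus. On the other hand, $Q(x,\cdot)$ dominates $\kappa\varepsilon^{-d}$ times the projected Lebesgue measure on $B(x,\varepsilon/2)$. Iterating this, we see that the remaining part of $G(x,\cdot)$ is at most $C_\rho Q^m(x,\cdot)$ for some $m=m(\rho)$.

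The inequality $|y|\le\rho'+y^2/\rho'$, with $\rho'$ small in terms of $\rho$, now gives
$$H\le C\rho+C'_\rho(\Gamma_1+\Gamma_m),\qquad \Gamma_k(x)=\int(U(y)-U(x))^2\,Q^k(x,dy).$$
By (4.4),
$$\Gamma_k=(Q^k-1)U^2-2U(Q^k-1)U=(Q^k-1)U^2+O(k\gamma).$$
With $\Psi=U^2+\sum_{k<m}Q^kU^2$ it follows that
$$\Gamma_1+\Gamma_m=(Q-1)\Psi+O(m\gamma)=-(1-Q_\beta)\Psi+O\big(m(\beta+\gamma)\big).$$
Therefore
$$(1-Q_\beta)\big(\pm Z+\beta C'_\rho\Psi\big)\le C(\gamma+\beta\rho)+C_\rho\beta(\beta+\gamma).$$
We apply $(1-Q_\beta)^{-1}$ and use $\Psi\ge0$ to obtain
$$\|Z\|\le C(\gamma/\beta+\rho)+C_\rho(\beta+\gamma).\tag{4.5}$$

*Step 3.* Since $(1-R_1)R_\beta=R_1(1-\beta R_\beta)$,
$$V=R_1(\gamma-\Delta L)U=\gamma R_1U+(1-R_1)Z+\beta R_1Z.$$
Thus $1\le C\gamma+3\|Z\|$. This contradicts (4.5) if $\rho$, then $\beta$, then $\gamma$ are small enough. □

### 4.2 Proof of theorem 3.1

Put $z=\varepsilon\omega$. We take $\Delta_0$ so small that $K\varepsilon\le1/2$ and $\varepsilon\le z_0$. By (2.2) and interpolation, uniformly over $\Theta$ and $t\le1$,
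$$\|\nabla^kP_tg_\xi\|\lesssim\omega^k\quad(k\le4),\qquad \|\nabla^kP_tLg_\xi\|\lesssim\omega^{k+2}\quad(k\le2).\tag{4.6}$$

Divide $[0,\Delta]$ into $\lceil\Delta/h^2\rceil$ equal intervals. A *box* is the product of such an interval and a cell.

**Lemma 4.3.** *Under the assumptions of the theorem, with probability at least $1-C/n$, the following hold for all cells $I$.*

*(a) $N_I\gtrsim nh^d$.*

*(b) At the true parameter, $\mathcal C(\theta)\lesssim z\sqrt{\log n/(nh^d)}$.*

*(c) $\operatorname{av}_IT_j\ge\kappa\Delta/2$ and $\operatorname{av}_I|Y_{j+1}-Y_j|\lesssim\varepsilon$.*

*(d) In case (ii), summing over all boxes $B$,*
$$\sum_B\Big|\operatorname{av}_I\Big(1_B(T_j,Y_{j+1})-P\big((T_j,Y_{j+1})\in B\mid\mathcal F_{\tau_j}\big)\Big)\Big|=o(1),$$
*where the bound is deterministic and uniform.*

*Proof.* We use two standard exponential supermartingale bounds. For adapted events with conditional probabilities $q_k$,
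$$P\Big(\text{at most }A/2\text{ of them occur and }\sum q_k\ge A\Big)\le e^{-A/8}.\tag{4.7}$$
Next, let $Z_j$ be $\mathcal F_{\tau_{j+1}}$-measurable and, given $\mathcal F_{\tau_j}$, centred and sub-Gaussian with parameter $v$. A union bound over the values of $N_I$ gives
$$P\big(N_I\ge1,\ |\operatorname{av}_IZ_j|>v\sqrt{2x/N_I}\big)\le2ne^{-x}.\tag{4.8}$$

(a) Consider a cube of side $\ell=\max\{h,K\varepsilon\}$, and let $B$ be the concentric cube of half that side. The function $u=\sum_{k\ge0}P_{2k\Delta}(1_B-\mu(B))$ solves $u-P_{2\Delta}u=1_B-\mu(B)$. By (2.1) and exponential ergodicity,
$$\|u\|\le\Gamma:=C\Delta^{-1}\ell^{\min\{d,2\}}\log n.$$
The function $\phi=1-u/(2\Gamma)$ takes values in $[1/2,3/2]$ and satisfies
$$\log\frac\phi{P_{2\Delta}\phi}\ge\frac{\mu(B)-1_B}{2\Gamma\phi}\ge\frac1\Gamma\Big(\frac{\mu(B)}3-1_B\Big).$$
Let $m=\lfloor\kappa n/4\rfloor$. By the Markov property, $E\prod_{k<m}(\phi/P_{2\Delta}\phi)(X_{2k\Delta})\le3$. So at least $m\mu(B)/6$ of the points $X_{2k\Delta}$, $k<m$, lie in $B$, except with probability $3e^{-m\mu(B)/(6\Gamma)}$. By the restriction on $\alpha$, the ratio $m\mu(B)/\Gamma$ exceeds a positive power of $n$.

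If $K$ is large and $X_{2k\Delta}\in B$, the path stays in the larger cube during $[2k\Delta,(2k+1)\Delta]$ with conditional probability at least $1/2$. By Azuma's inequality, $\tau_n\ge\kappa n\Delta/2$ except with exponentially small probability. Each of these disjoint time intervals then contains some $\tau_j$ with $j<n$, because the gaps are at most $\Delta$. By (4.7), the cube contains $\gtrsim n\ell^d$ observations. This proves (a) in case (i).

In case (ii), consider the balls of radius $\varepsilon/4$ centred on a fixed grid whose mesh is a small multiple of $\varepsilon$. By the above, within distance $O(\varepsilon)$ of any cell there is such a ball with $\gtrsim n\varepsilon^d$ observations. By $S_2$ and (4.7), this property passes, with a smaller constant, to all balls whose centres are within $\varepsilon/2$. After boundedly many passages we reach a ball that contains the cell. One more application gives $N_I\gtrsim nh^d$.

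(b), (c) By Itô's formula and (4.6), $D_j^\xi(\theta)$ is a stochastic integral over $[\tau_j,\tau_{j+1}]$ with bracket $\lesssim z^2$. The variables $T_j$ and $|Y_{j+1}-Y_j|$, after conditional centring, are sub-Gaussian with parameters $O(\Delta)$ and $O(\varepsilon)$. Apply (4.8) with $x=C\log n$, and use (a).

(d) There are $m'\lesssim\Delta h^{-d-2}$ boxes. Apply (4.8) to each of the $2^{m'}$ signed sums of their indicators. The square of the sum in (d) is then
$$\lesssim\frac{\log n}{nh^d}+\frac{\Delta}{nh^{2d+2}}.$$
This is decreasing in $h$. At $h=r(n)^{1/s}/2$ we have $nh^{2s+d}\gtrsim\log n$ and $nh^{2s+2+d}\gtrsim\Delta$. So the bound is $O(r(n)^{2-d/s})$, which tends to zero because $s>d/2$. □

We now work on the event of lemma 4.3. The operators $L$, $R_1$ and $J$ belong to the true parameter, and $\hat L$ and $\hat P_t$ belong to $\hat\theta$. Put $\delta a=a-\hat a$, $\delta b=b-\hat b$ and
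$$F=(L-\hat L)g_\xi=g_\xi\phi,\qquad \phi=-\xi\cdot\delta a\,\xi+i\,\xi\cdot\delta b.$$
Let $\mathcal E=\max_\xi\|F\|$ and $\mathcal E_*=\max_\xi\|F\|_*$. Multiply by $\bar g_\xi$, use lemma 4.1(b), and take real and imaginary parts. This gives
$$\mathcal E\asymp\omega^2\|\delta a\|+\omega\|\delta b\|,\qquad \mathcal E_*\asymp\omega^2\|\delta a\|_*+\omega\|\delta b\|_*.\tag{4.9}$$

Let $c(t,\cdot)=\hat P_{\Delta-t}g_\xi-g_\xi$. Duhamel's formula gives
$$(P_{\Delta-t}-\hat P_{\Delta-t})g_\xi=J\big(F+\delta a:\nabla^2c+\delta b\cdot\nabla c\big)(t,\cdot).$$
By (4.6), $[\nabla^kc]\lesssim z\omega^k$ for $k=1,2$. By lemma 4.1(a), the last two terms therefore contribute $O(z\Delta\mathcal E_*)$. Put
$$v(t,\cdot)=JF(t,\cdot)=\int_0^{\Delta-t}P_uF\,du,\qquad \eta=\omega\sqrt{\frac{\log n}{n\Delta h^d}}.$$
Since $\mathcal C(\hat\theta)\le\mathcal C(\theta)\lesssim\Delta\eta$, we find for all $I$ and $\xi$ that
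$$\Big|\operatorname{av}_I\,e^{-i\xi\cdot Y_j}\big(v(0,Y_j)-v(T_j,Y_{j+1})\big)\Big|\lesssim\Delta(\eta+z\mathcal E_*).\tag{4.10}$$

*Case (i).* We have $v(t,y)=(\Delta-t)F(y)+O(\Delta\varepsilon\|\nabla F\|)$. The $j$-th term in (4.10) therefore equals
$$T_j\phi(Y_j)+O\big(\Delta(\varepsilon+|Y_{j+1}-Y_j|)(\omega\mathcal E+\|\nabla\phi\|)\big).$$
Lemma 4.3(c) gives $\|\phi\|\lesssim\eta+z\mathcal E+h\|\nabla\phi\|$. Since $\|\phi\|_{C^s}\lesssim\omega^2$, interpolation gives $h\|\nabla\phi\|\le\rho\mathcal E+C_\rho\omega^2h^s$ for every $\rho>0$. For small $\rho$ and $z_0$ we conclude that $\mathcal E\lesssim\eta+\omega^2h^s$.

*Case (ii).* Almost surely, the conditional law of $(T_j,X_{\tau_j+\cdot})$ given $\mathcal F_{\tau_j}$ is a step from $Y_j$. Here (4.2) follows from optional stopping, first for a countable dense set of functions. Let $G$ belong to the averages $\operatorname{av}_I$ of these laws. Since $(\partial_t+L)v=-F$,
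$$\Delta\,GF(x)=\mathsf E_x\big(v(0,X_0)-v(T,X_T)\big).$$

We have $\|v\|\lesssim\Delta\mathcal E_*$, $\|\partial_tv\|\le\mathcal E$ and $\|Lv\|\le2\mathcal E$. Let $1/K\le\rho\le1$. By (4.1) with $\ell=h/\rho$, the oscillation of $v$ on a box is $\lesssim\rho\Delta\mathcal E_*+\rho^{-1}h^2\mathcal E$. The factor $e^{-i\xi\cdot Y_j}$ varies by $O(z)$ on a cell. So (4.10) and lemma 4.3(d) imply
$$\|GF\|\lesssim\eta+(z+\rho+o(1))\,\mathcal E_*+\frac{h^2}{\rho\Delta}\,\mathcal E.$$
For small $z_0$ and $\rho$, lemma 4.2 yields $\mathcal E_*\lesssim\eta+h^2\mathcal E/\Delta$. The constant in front of the last term does not depend on $K$.

Finally, apply lemma 4.1(c) to $\delta a$ and $\delta b$ with $\ell=Kh\le\varepsilon$. This gives
$$\mathcal E\le C_K\big(\Delta h^{-2}\eta+\omega^2h^s\big)+CK^{-2}\mathcal E.$$
For large $K$ the last term can be absorbed. In both cases the theorem now follows from (4.9). □

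### 4.3 Proof of the upper bounds in theorems 3.2 and 3.3

For the drift take $\omega=1$ and $N=n\Delta$. For the diffusion matrix take $\omega=\lfloor z_0/\varepsilon\rfloor$ and $N=n$. Theorem 3.1 bounds the corresponding error by a multiple of
$$(1+\Delta/h^2)\sqrt{\log n/(Nh^d)}+h^s.$$
This is $\lesssim h^s$ if $h\gtrsim h_*:=r(N)^{1/s}$. The exceptional event adds $O(1/n)$ to the risk, because $\hat\theta\in\Theta$.

If $S_2$ holds and $h_*\le\varepsilon/K$, we round $h_*$ down to the reciprocal of an integer. Otherwise we round $\max\{h_*,K\varepsilon\}$ up. Under $S_2$ this gives $h\asymp h_*$ in both cases. Without $S_2$ it gives $h^s\lesssim r_0(N)+\Delta^{s/2}$, because the second term of $r(N)$ is a weighted geometric mean of $r_0(N)$ and $\Delta^{s/2}$. □

### 4.4 Proof of the lower bounds in theorem 3.2

We perturb $\theta_0=(\mathrm{Id},0)$. Its generator is the Laplacian $L_0$, and its transition density is $k_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t}$. Let $X_0$ be uniform on $[0,1)^d$. By (2.1), the density of $X_t$ on the torus is then bounded, uniformly in $t$ and $\theta$.

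There will be one alternative for each cell $I$ of side $h$, where $\log(1/h)\asymp\log n$. In the coefficient of interest, the alternatives are at distance $\gtrsim h^s$ from each other and from $\theta_0$. By [19, theorem 2.5], the risk is $\gtrsim h^s$ provided that their Kullback–Leibler divergences from the null law are at most $\frac1{10}\log(h^{-d})$.

Fix a small nonzero $\psi\in C_c^\infty((0,1)^d)$ and put $\varphi=L_0^2\psi$. A subscript $I$ means that a function on the unit cube is transplanted to $I$ and extended periodically.

For $a=\mathrm{Id}$ and $b=h^s\varphi_Ie_1$, Girsanov's theorem bounds the divergence for equidistant sampling by $Cn\Delta h^{2s+d}$. This gives the lower bound $r_0(n\Delta)$ for the drift. For the other terms we take $a=\mathrm{Id}+A$, in three ways.

1. For the drift, $A=h^{s+1}\varphi_I\,\mathrm{Id}$ and $b=\operatorname{div}A$.
2. For $a$ with $d\ge2$, we take $b=0$. The nonzero entries of $A$ are $A_{11}=h^s(\partial_2^2\varphi)_I$, $A_{22}=h^s(\partial_1^2\varphi)_I$ and $A_{12}=A_{21}=-h^s(\partial_1\partial_2\varphi)_I$.
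3. For $a$ with $d=1$, we take $b=0$ and $A=h^s\varphi_I$.

All these pairs lie in $\Theta$. In cases 1 and 2 we have $L=\operatorname{div}(a\nabla)$, so the kernel $q_t=p_t$ is symmetric. In case 3 the kernel $q_t(x,y)=p_t(x,y)a(y)$ is symmetric.

We first note that
$$|p_t-k_t|\lesssim h^2k_{3t/2},\qquad t\le1.\tag{4.11}$$
Indeed, $\|A\|_{C^\vartheta}+\|b\|\lesssim h^2$ for $\vartheta=\min\{1,s-2\}$. Levi's parametrix series [9] writes $p$ as the sum of the space-time convolutions $Z*H^{*l}$, $l\ge0$. Here $Z_t(x,y)$ is the Gaussian kernel with covariance $2ta(y)$, and $H=(L_x-\partial_t)Z$. For small $h$ we have $|Z_t-k_t|\lesssim h^2k_{3t/2}$ and $|H_t|\lesssim h^2t^{\vartheta/2-1}k_{3t/2}$. Summing the series with the Chapman–Kolmogorov identity gives (4.11).

Let $B(x,y)$ be a kernel that is invariant under joint integer shifts, and assign it a duration $t$. Put
$$\|B\|_\chi^2=\int_{[0,1)^d}\int_{\mathbb R^d}\frac{B^2}{k_t}\,dy\,dx,\qquad \|B\|_\circ^2=\max\Big\{\sup_x\int\frac{B^2}{k_t}\,dy,\ \sup_y\int\frac{B^2}{k_t}\,dx\Big\}.$$
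Products of kernels denote compositions, under which durations add. Functions act by multiplication. The Cauchy–Schwarz inequality and periodicity give
$$\|B_1\cdots B_l\|_\chi\le\|B_j\|_\chi\prod_{j'\ne j}\|B_{j'}\|_\circ.\tag{4.12}$$
In the same way, if $B$ and $B'$ have durations $t$ and $u$, then
$$|B|\le k_{3t/2},\ \ |B'|\le k_{3u/2}\quad\Longrightarrow\quad\big\|\,|B|\,1_I\,|B'|\,\big\|_\chi\lesssim h^{d/2}.\tag{4.13}$$
This includes the case in which $B$ is the identity and $t=0$.

In case 3 it follows that, for $0<u\le t\le1$,
$$\|p_tAp_u\|_\chi+\|p_tAk_u\|_\chi\lesssim h^{s+1/2}\min\{1,h^2/u\}.\tag{4.14}$$
To see this, replace $p$ by $k$. By (4.11) and (4.13) this costs $O(h^{s+5/2})$. Then apply (4.13) to $k_tAk_u$, either directly or after two partial integrations in the middle variable.

**Lemma 4.4.** *Let $\Lambda=\|A\|+\varepsilon\|b\|$ and $S=\Lambda h^{d/2}\min\{1,h^2/\Delta\}$. In each of the three cases, for every fixed $m\ge2$,*
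$$\|q_t-k_t\|_\chi\le C_m(S+h^{2m}),\qquad \Delta/2\le t\le\Delta.$$

*Proof.* Put $u=t/m$. We first show that
$$\|(p_u-k_u)k_u\|_\chi\lesssim S.\tag{4.15}$$
Fix $y$ and let $w(\tau,x)=k_{u+\tau}(x,y)$ for $0\le\tau\le u$. By construction,
$$(L-L_0)w=\sum_{|\nu|=1,2}(L_0^2\psi_\nu)\,\partial^\nu w$$
for rescaled bumps $\psi_\nu$ supported in $I$. They satisfy
$$|\nabla^j\psi_\nu|\,|\nabla^l\partial^\nu w|\lesssim\Lambda\Delta^{-1}h^{4-j}\varepsilon^{-l}\,\bar w,\qquad \bar w=1_I(x)\,k_{3(u+\tau)/2}(x,y).$$

If $h>\varepsilon$, put $c=0$. Otherwise we use a corrector, as in homogenization theory [4]:
$$c=\sum_\nu\big(L_0\psi_\nu\,\partial^\nu w-2\nabla\psi_\nu\cdot\nabla\partial^\nu w\big).$$
Since $w$ solves the heat equation, this corrector gives
$$(L-\partial_\tau)(w-c)=4\sum_\nu\nabla^2\psi_\nu:\nabla^2\partial^\nu w-(L-L_0)c.$$
We have $\|A\|+h\|b\|\lesssim h^s\le h^2/\Delta$. So for either choice of $c$,
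$$|c|+\Delta\,|(L-\partial_\tau)(w-c)|\lesssim\Lambda\min\{1,h^2/\Delta\}\,\bar w.$$
Now (4.15) follows from (4.11), (4.13) and Duhamel's formula
$$P_uw(0)-w(u)=P_uc(0)-c(u)+\int_0^uP_{u-\tau}(L-\partial_\tau)(w-c)\,d\tau.$$

Let $B=q_u-k_u$. By (4.15), together with (4.14) in case 3, $\|Bk_u\|_\chi\lesssim S$. Since $B$ is symmetric, also $\|k_uB\|_\chi\lesssim S$. By (4.11), $\|B\|_\chi\le\|B\|_\circ\lesssim h^2$.

Expand $(k_u+B)^m-k_t$. Every term other than $B^m$ contains $Bk_u$ or $k_uB$. So (4.12) gives $\|q_u^m-k_t\|_\chi\lesssim S+h^{2m}$. In cases 1 and 2, $q_u^m=q_t$. In case 3, the difference $q_u^m-q_t=(p_ua)^m-p_u^ma$ is a sum of terms that contain $p_uAp_u$, and (4.14) applies. □

Choose $m$ so that $nh^{4m}\le1$. In cases 1 and 2 we take $\tau_j=j\Delta$. This scheme satisfies $S_1$, and it satisfies $S_2$ by (4.11). Bounding the divergence of each transition by its $\chi^2$-divergence, we find a total of at most $C(nS^2+1)$.

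In case 2, $S^2\lesssim h^{2s+d}\min\{1,h^4/\Delta^2\}$. So $h$ can be taken to be a small multiple of $r(n)^{1/s}$.

In case 1, $S^2\lesssim h^{2s+4+d}/\Delta$ for $h\le\varepsilon$. So $h$ can be taken to be a small multiple of $(\Delta\log n/n)^{1/(2s+4+d)}$, provided that this number is at most $\varepsilon$. If it is larger, then $r_0(n\Delta)$ is the dominant term of $r(n\Delta)$.

In case 3 we use the following rule. Put $t_l=\Delta l/(l+1)$ and $u_l=t_l-t_{l-1}=\Delta/(l(l+1))$. At the times $\tau_j+t_1,\tau_j+t_2,\dots$ we toss a coin with success probability $a(X)/2$, and $\tau_{j+1}$ is the time of the first success. Each coin enters the filtration when it is tossed. Then $\Delta/2\le T_j\le\Delta$, and the first toss ensures $S_2$.

Given $Y_j=x$, the pair $(T_j,Y_{j+1})$ has density $2^{-l}B_l(x,y)$ at $(t_l,y)$, where
$$B_l=p_{u_1}(1-A)p_{u_2}(1-A)\cdots(1-A)p_{u_l}\,a.$$
Under $\theta_0$ we have $B_l=k_{t_l}$. Split the product according to the first factor $-A$. This shows that $B_l-q_{t_l}$ is a sum of $l-1$ terms, of which the $j$-th begins with $-p_{t_j}Ap_{u_{j+1}}$. Since $\|p_u\|_\circ\le1+Ch^2$, we get from (4.12), (4.14) and lemma 4.4 that
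$$\sum_l2^{-l}\|B_l-k_{t_l}\|_\chi^2\lesssim\sum_l2^{-l}l^6(1+Ch^2)^{2l}(S^2+h^{4m})\lesssim S^2+1/n.$$
The left side is the $\chi^2$-divergence of one transition, integrated over the starting point.

It remains to check that the densities of the $Y_j$ on the torus have sum $O(n)$. The conditional density of $Y_{j+1}$ at $y$ is
$$\lesssim k_{2\Delta}(Y_j,y)\lesssim\frac1\Delta E\Big(\int_{\tau_j}^{\tau_j+\Delta/2}k_{4\Delta}(X_t,y)\,dt\ \Big|\ \mathcal F_{\tau_j}\Big).$$
These time intervals do not overlap and lie in $[0,n\Delta]$. Since $X_t$ has a bounded density on the torus, the claim follows. The divergence is therefore again at most $C(nS^2+1)$, and we conclude as in case 2. □

### 4.5 Proof of the lower bounds in theorems 3.3 and 3.4

The terms $r_0$ come from theorem 3.2. For the remaining term, let $h$ be a small multiple of $(\Delta/\log n)^{1/2}$ with $1/h\in\mathbb N$. Let $\varphi$ now be a small, smooth, nonzero function of period one with $\varphi(0)=0$, and put
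$$\Phi(x)=x+h^{s+2}\varphi(x_1/h)\,e_1.$$
If $X$ has parameter $\theta_0$ and starts at $0$, then by Itô's formula $\Phi(X)$ has a parameter in $\Theta$. Its drift has norm $\asymp h^s$.

Let $\tau_{j+1}$ be the first time after $\tau_j+\Delta/2$ at which the first coordinate lies in $h\mathbb Z$, truncated at $\tau_j+\Delta$. This scheme satisfies $S_1$. Since $\Phi$ is a bijection that fixes these hyperplanes pointwise, the samples from $X$ and $\Phi(X)$ are identical unless a truncation occurs. That event has probability at most $Cne^{-c\Delta/h^2}\le1/2$. Every estimator of the drift therefore has risk $\gtrsim h^s$ under one of the two laws. □

### 4.6 Proof of the upper bounds in theorem 3.4

We use the correctors of periodic homogenization [4]. The summation by parts in (4.18) is an empirical form of the positivity argument used in temporal-difference learning [18].

For $\theta\in\Theta$, let $u$ and $v$ solve
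$$au''+bu'=c,\qquad a(v''+2u'^2)+bv'=e,\tag{4.16}$$
where $u(x)-x$ and $v$ are periodic and vanish at $0$. Here $c=\mu(b)$ and $e=2\mu(au'^2)>0$. The functions $u(x)-x$ and $v$ are bounded in $C^{s+2}$, uniformly in $\theta$. By uniqueness and compactness, they depend continuously on $\theta$ in $C^2$.

The equations (4.16) form a linear system for $(a(x),b(x))$, with determinant $\pm w/a$, where $w=eu'-cv'$. We claim that $w$ has no zeros. If $c=0$, then $u'$ is a nonzero multiple of $\exp(-\int b/a)$, and the claim is clear. If $c\ne0$, the identity $aw'+bw=2cau'^2$ shows that $w\exp(\int b/a)$ is strictly monotone. The periodic function $w$ then cannot vanish. By compactness of $\Theta$, the determinant is bounded away from zero.

By optional stopping, the variables
$$D_j^1(\theta)=u(Y_{j+1})-u(Y_j)-cT_j,\qquad D_j^2(\theta)=D_j^1(\theta)^2+v(Y_{j+1})-v(Y_j)-eT_j$$
are martingale differences with bounded variances. Take cells of side $h\asymp n^{-1/3}$. Let $\hat\theta$ minimize over $\Theta$ the criterion
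$$\sum_{k=1,2}\sum_I\Big|\frac1n\sum_{j:\,Y_j\in I}D_j^k(\theta)\Big|.$$
At the true parameter its mean is $\lesssim(nh)^{-1/2}$. So outside an event of probability $O(n^{-1/6})$, it is at most $n^{-1/6}$ at both $\theta$ and $\hat\theta$, and moreover $\tau_n\ge\kappa n\Delta/2$.

Suppose that a periodic function $g$ with $\|g\|_{C^1}\lesssim1$ and a number $\lambda$ satisfy, for some $\iota\ge h$,
$$\sum_I\Big|\frac1n\sum_{j:\,Y_j\in I}\big(g(Y_{j+1})-g(Y_j)-\lambda T_j\big)\Big|\lesssim\iota.\tag{4.17}$$
Summing without the absolute values gives $|\lambda|\lesssim\iota$. Since $g$ varies by $O(h)$ on a cell, it follows that
$$\frac1n\sum_j\big(g(Y_{j+1})-g(Y_j)\big)^2=-\frac2n\sum_jg(Y_j)\big(g(Y_{j+1})-g(Y_j)\big)+O(1/n)\lesssim\iota.\tag{4.18}$$

Now (4.17) holds for $g=\hat u-u$, $\lambda=\hat c-c$ and $\iota=n^{-1/6}$. So $D_j^1(\hat\theta)-D_j^1(\theta)$ has empirical mean square $O(n^{-1/6})$. The criterion for $k=2$ shows that $n^{-1}\sum_jD_j^1(\theta)^2\lesssim1$. By the Cauchy–Schwarz inequality, (4.17) then also holds for $g=\hat v-v$, $\lambda=\hat e-e$ and $\iota=n^{-1/12}$.

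Let $g$ be either of these two functions. Put $p=\lfloor s\rfloor+3$ and $\ell=C_1(\log n)^{-1/2}$. For $x\in\ell\mathbb Z\cap[0,1]$, consider the intervals
$$J_l=[x+2l\ell,\ x+(2l+1)\ell],\qquad1\le l\le p.$$
Choose $\asymp n$ disjoint time blocks in $[0,\kappa n\Delta/2]$, each consisting of $2p+1$ periods of length $\Delta$. Call a block *good* if, for every $l$, the path modulo one stays in $J_l$ during period $2l$.

In one period the path reaches the middle third of $J_l$ with probability $\gtrsim\ell$. From there it stays in $J_l$ for a further period with probability at least $e^{-C/\ell^2}$. This follows by splitting the period into pieces of length about $\ell^2$ and requiring a return to the middle third after each piece. For large $C_1$, a block is therefore good with conditional probability at least $n^{-0.01}$. By (4.7), with probability $1-O(1/n)$ there are $\gtrsim n^{0.99}$ good blocks for every $x$.

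By (4.18), some good block contains $O(n^{0.01})$ observations, along which the squared increments of $g$ sum to $O(n^{0.01-1/12})$. So $g$ varies by $O(n^{0.01-1/24})$ over these observations. Since the gaps are at most $\Delta$, each $J_l$ contains one of them.

The Taylor polynomial of $g$ at $x$ of degree $p-1$ is thus within $O(\ell^{s+2})$ of a constant at $p$ points. These points are $\ell$-separated and lie within $O(\ell)$ of $x$. Lagrange interpolation gives $|g'|+|g''|\lesssim\ell^s$ on $[x,x+\ell]$.

Hence the linear systems (4.16) for $\theta$ and $\hat\theta$ have coefficients and right-hand sides that differ by $O(\ell^s)$. Their determinants are bounded away from zero, so $\|\hat a-a\|+\|\hat b-b\|\lesssim\ell^s$. The exceptional events add $O(n^{-1/6})$ to the risk. □
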